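# A SHORT PROOF OF THE CODERIVATIVE CONDITIONS FOR SHARP AND ROBUST EFFICIENCIES IN UNCONSTRAINED PROBLEMS WITH VARIABLE ORDERING STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Florea obtained coderivative necessary conditions for sharp and robust efficiency with respect to a variable ordering cone. We derive both families of unconstrained conditions from one step: separating the product of the two graphs from a translated convex cone. As in her work, the spaces are Asplund and the graphs are locally closed. The sharp case assumes alliedness and a growth function with positive derivative at zero. The robust case assumes a nonzero vector common to the nearby cones and, for the limiting condition, sequential normal compactness. The proof uses no openness theorem and no difference, chain or intersection rule. It also removes Florea's normal boundedness assumption in the robust case.

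**Keywords:** set-valued optimization · variable ordering structure · coderivatives · separation

**Mathematics Subject Classification (2020):** 90C29 · 49J52 · 49J53

## 1 Introduction

In vector optimization with a variable ordering structure, the cone used to compare outcomes changes from point to point (see [8]). Durea, Strugariu and Tammer [7] let this cone depend on the decision variable. In their setting, Florea [10] introduced sharp and robust efficiency, the former extending a fixed-cone notion studied in [6]. Her main results are necessary conditions for these two notions, in Fréchet and in limiting form [10, Theorems 4.1, 4.4, 5.5 and 5.6].

The proofs in [10] take two separate routes. For sharp points they combine a subdifferential difference rule and a chain rule from [13], the fuzzy sum rule, and an intersection rule for allied sets from [5]. For robust points they first establish an openness theorem and then show that openness excludes efficiency. We know of no other proof of these results. The recent work [4] on approximate solutions also treats set-valued objectives through openness.

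We show that one short argument gives all four theorems. Each kind of efficiency implies that, locally, the product of the graphs of the objective and ordering maps misses a small translate of an explicit convex cone. A functional separating the two sets contains the multipliers, and the relations between them are found by evaluating it on the cone. We prove the separation statement in full.

Separation is an established method in this subject. Our Lemma 3.3 is a quantitative form of the Kruger–Mordukhovich extremal principle with one set convex, and its proof is the standard one (see [2, 12, 16]). The works closest in method are [15], for a fixed cone, and [1, 3], for preferences defined on the image space. The extra real variable in Section 4 is borrowed from the proof of the fuzzy intersection rule in [12, Lemma 3.1]. Our contribution is the choice of cones that yields Florea's theorems directly.

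Section 2 recalls the definitions and Section 3 proves the separation lemma. Sections 4 and 5 treat sharp and robust points. As complements, they also recover the normalized conditions and the openness theorem of [10, Theorems 4.9, 4.10 and 5.2]. Section 6 compares the proofs.

## 2 The two concepts of efficiency

Open and closed balls are written $B(a,r)$ and $D(a,r)$, and $B_E$, $D_E$ are the corresponding unit balls of a space $E$. Products carry the maximum norm, so their duals carry the sum norm. For a cone $C$, the set $C^*$ consists of the continuous linear functionals that are nonnegative on $C$. A set $A$ is closed around $a$ if $A\cap D(a,r)$ is closed for small $r>0$.

The following are **standing assumptions**. The spaces $X$ and $Y$ are Asplund, $F,K:X\rightrightarrows Y$, and each $K(x)$ is a proper, closed, convex, pointed cone. The graph of $F$ is closed around $(\bar x,\bar y)\in\operatorname{Gr}F$, and the graph of $K$ is closed around $(\bar x,0)$. We put
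$$Z:=X\times Y\times X\times Y,\qquad \Omega:=\operatorname{Gr}F\times\operatorname{Gr}K,\qquad \bar w:=(\bar x,\bar y,\bar x,0),$$
and $W:=\{x\in X\mid \bar y\in F(x)\}$. Both definitions below come from [10].

**Definition 2.1** *Let $\psi$ be a real function on an open interval containing $[0,\infty)$, nondecreasing on $[0,\infty)$ and vanishing exactly at $0$. The pair $(\bar x,\bar y)$ is a weak $\psi$-sharp local nondominated point, with constant $\alpha>0$ and neighborhood $U$ of $\bar x$, if*
$$\alpha\psi(d(x,W))\le d(y-\bar y,-K(x))\quad\text{for all }x\in U,\ y\in F(x).\tag{2.1}$$

**Definition 2.2** *The pair $(\bar x,\bar y)$ is a local robust efficient point if, for some neighborhood $V$ of $\bar x$,*
$$(F(x)-\bar y)\cap(-K(u))\subset\{0\}\quad\text{for all }x,u\in V.\tag{2.2}$$

## 3 Generalized differentiation and separation

Our reference for this material is [12]. Recall that finite products of Asplund spaces are Asplund, and that bounded sequences in their duals have weak\* convergent subsequences.

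**Definition 3.1** *Let $A$ be a subset of an Asplund space, closed around $a\in A$. The Fréchet normal cone $\widehat N(A,a)$ consists of the functionals $a^*$ such that*
$$\langle a^*,a'-a\rangle\le o(\|a'-a\|)\quad\text{as }a'\to a\text{ in }A.$$
*The limiting normal cone $N(A,a)$ consists of the weak\* limits of sequences $a_n^*\in\widehat N(A,a_n)$ with $a_n\to a$ in $A$. The Fréchet coderivative of $F$ is*
$$\widehat D^*F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y))\}.$$
*Replacing $\widehat N$ by $N$ defines the Mordukhovich coderivative $D_N^*F$.*

For $w=(x,y,u,z)\in\Omega$ near $\bar w$, the definition gives
$$(x^*,-y^*,u^*,-z^*)\in\widehat N(\Omega,w)\iff x^*\in\widehat D^*F(x,y)(y^*),\ \ u^*\in\widehat D^*K(u,z)(z^*).\tag{3.1}$$

The symbol $\partial$ denotes the subdifferential of convex analysis. Besides elementary convex analysis, we use two textbook results, both also used in [10]: Ekeland's principle [9] and a special case of the fuzzy sum rule [12, Theorem 2.33].

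**Theorem 3.2** *(i) Let $g\ge0$ be continuous on a complete metric space $M$, let $\bar a\in M$ and $\eta>0$. Then some $a_0\in M$ satisfies $\eta\, d(a_0,\bar a)\le g(\bar a)$ and minimizes $g+\eta\, d(\cdot,a_0)$ on $M$.*

*(ii) Let $\varphi$ be convex and Lipschitz on an Asplund space $E$. Let $a_0$ be a local minimizer of $\varphi$ on a set $A$ which is closed around $a_0$. Then for each $\gamma>0$ there are $v\in D(a_0,\gamma)$ and $a\in A\cap D(a_0,\gamma)$ with*
$$0\in\partial\varphi(v)+\widehat N(A,a)+\gamma D_{E^*}.$$

These results are needed only in the next lemma.

**Lemma 3.3** *Let $E$ be Asplund, $\bar a\in A\subset E$ and $r,\varepsilon>0$, with $A\cap D(\bar a,r)$ closed. Suppose that a closed convex cone $C\subset E$ and a vector $h$ with $\|h\|<\varepsilon r$ satisfy*
$$A\cap B(\bar a,r)\cap(\bar a+h+C)=\emptyset.$$
*Then there are $a\in A\cap B(\bar a,r)$, $a^*\in\widehat N(A,a)$ and $p\in C^*$ with $\|p\|=1$ and $\|a^*-p\|<\varepsilon$.*

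**Proof.** The function $g:=d(\cdot,\bar a+h+C)$ is convex and $1$-Lipschitz, and $g(\bar a)\le\|h\|<\eta r$ for some $\eta\in(0,\varepsilon)$. Theorem 3.2 (i), applied on $A\cap D(\bar a,r)$, gives $a_0\in A\cap B(\bar a,r)$ which locally minimizes $g+\eta\|\cdot-a_0\|$ on $A$. By hypothesis $g(a_0)>0$.

Choose $\gamma\in(0,\varepsilon-\eta)$ so that $D(a_0,\gamma)\subset B(\bar a,r)$ and $g>0$ on $D(a_0,\gamma)$. Since $\partial(g+\eta\|\cdot-a_0\|)\subset\partial g+\eta D_{E^*}$, Theorem 3.2 (ii) gives $v,a\in D(a_0,\gamma)$, $-p\in\partial g(v)$ and $a^*\in\widehat N(A,a)$ with $\|a^*-p\|\le\eta+\gamma<\varepsilon$. By the subgradient inequality,
$$0<g(v)\le\langle p,b-v\rangle\le\|p\|\,\|b-v\|\quad\text{for all }b\in\bar a+h+C.$$
Thus $p$ is bounded below on $C$, so $p\in C^*$. Taking the infimum over $b$ gives $\|p\|\ge1$, and $\|p\|\le 1$ because $g$ is $1$-Lipschitz. $\square$

In both applications we shall obtain sequences
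$$w_n=(x_n,y_n,u_n,z_n)\to\bar w\ \text{ in }\Omega,\qquad w_n^*=(x_n^*,-y_n^*,u_n^*,-z_n^*)\in\widehat N(\Omega,w_n).\tag{3.2}$$
For $k\in K(u_n)$, the ray $\{(u_n,z_n+\tau k)\mid\tau\ge0\}$ lies in $\operatorname{Gr}K$. Testing the normal along this ray gives the following fact, known from [7]:
$$z_n^*\in K(u_n)^*.\tag{3.3}$$
The next lemma turns such sequences into optimality conditions.

**Lemma 3.4** *Suppose that $(w_n^*)$ in (3.2) is bounded and that, for some $t^*\in X^*$ and $(v_n^*)\subset Y^*$,*
$$x_n^*+u_n^*\to t^*,\qquad y_n^*-v_n^*\to0,\qquad z_n^*-v_n^*\to0\quad\text{in norm}.\tag{3.4}$$

*(i) Given $\varepsilon>0$, for all large $n$ the point $(x,y,u,z):=w_n$ lies in $\Omega\cap B(\bar w,\varepsilon)$ and, with $v^*:=v_n^*$,*
$$t^*\in\widehat D^*F(x,y)(v^*+\varepsilon B_{Y^*})+\widehat D^*K(u,z)(v^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}.\tag{3.5}$$

*(ii) A subsequence of $(x_n^*,u_n^*,v_n^*)$ converges weak\* to a triple $(x^*,u^*,v^*)$ with $x^*\in D_N^*F(\bar x,\bar y)(v^*)$, $u^*\in D_N^*K(\bar x,0)(v^*)$ and $x^*+u^*=t^*$. In particular,*
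$$t^*\in D_N^*F(\bar x,\bar y)(v^*)+D_N^*K(\bar x,0)(v^*).\tag{3.6}$$

**Proof.** Part (i) follows from (3.1) and (3.4). For (ii), the triples are bounded, so we extract a weak\* convergent subsequence and apply the definition of $D_N^*$. $\square$

## 4 Necessary conditions for sharp nondominated points

The qualification condition of [10] is the alliedness, in Penot's sense [14], of the sets $\{(x,y,z)\mid y\in F(x)\}$ and $\{(x,y,z)\mid z\in K(x)\}$ at $(\bar x,\bar y,0)$. It requires that Fréchet normals to the two sets, taken at points tending to $(\bar x,\bar y,0)$, tend to zero whenever their sum does. These normals have the forms $(x^*,-y^*,0)$ and $(u^*,0,-z^*)$, so the condition reads:

**(A)** *For all sequences (3.2), if $x_n^*+u_n^*\to0$, $y_n^*\to0$ and $z_n^*\to0$, then $w_n^*\to0$.*

We first prove a multiplier rule for a sublinear function $s$. The main theorem is the case where $s$ is the norm.

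**Proposition 4.1** *Assume (A). Let $s:Y\to\mathbb R$ be continuous and sublinear, and let $t^*\in X^*$ satisfy*
$$\langle t^*,x-\bar x\rangle\le s(y+z-\bar y)+o(\|x-\bar x\|)\quad\text{as }x\to\bar x,\tag{4.1}$$
*uniformly in $y\in F(x)$ and $z\in K(x)$. Then there are sequences as in Lemma 3.4 with $v_n^*\in\partial s(0)=\{v^*\in Y^*\mid v^*\le s\}$.*

**Proof.** For $n\ge1$ consider the closed convex cone
$$C_n:=\left\{(x,y,x,z,\tau)\in Z\times\mathbb R\ \middle|\ \tau\ge s(y+z)-\langle t^*,x\rangle+\tfrac1n\|x\|\right\}.$$
Take $r\in(0,1/n)$ small. By (4.1), no point $(w-\bar w,\tau)$ with $w\in\Omega\cap B(\bar w,r)$ and $\tau<0$ belongs to $C_n$. Hence Lemma 3.3 applies with
$$A=\Omega\times\{0\},\qquad \bar a=(\bar w,0),\qquad h=(0,r/(2n)),\qquad \varepsilon=1/n.$$
It gives sequences (3.2) and unit functionals $p_n=(a_n^*,-b_n^*,c_n^*,-d_n^*,\lambda_n)\in C_n^*$ with
$$\|w_n^*-(a_n^*,-b_n^*,c_n^*,-d_n^*)\|<1/n.\tag{4.2}$$

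Membership in $C_n^*$ means that $\lambda_n\ge0$ and, for all $x\in X$ and $y,z\in Y$,
$$\langle b_n^*,y\rangle+\langle d_n^*,z\rangle-\langle a_n^*+c_n^*-\lambda_nt^*,x\rangle\le\lambda_n s(y+z)+\tfrac{\lambda_n}{n}\|x\|.$$
Testing this on the triples $(0,y,-y)$, $(0,y,0)$ and $(x,0,0)$ gives
$$b_n^*=d_n^*,\qquad b_n^*\le\lambda_ns,\qquad\|a_n^*+c_n^*-\lambda_nt^*\|\le\lambda_n/n.\tag{4.3}$$

Suppose that $\lambda_n\to0$ along a subsequence. Since $s$ is bounded on $D_Y$, (4.2) and (4.3) show that $y_n^*$, $z_n^*$ and $x_n^*+u_n^*$ tend to zero along it. Then $w_n^*\to0$ by (A), so $p_n\to0$, contrary to $\|p_n\|=1$.

Thus $\liminf\lambda_n>0$. After discarding finitely many terms, the normals $w_n^*/\lambda_n$ are bounded. By (4.2) and (4.3) they satisfy (3.4) with $v_n^*:=b_n^*/\lambda_n\le s$. $\square$

The following is [10, Theorems 4.1 and 4.4].

**Theorem 4.2** *Assume (A). Let $(\bar x,\bar y)$ be a weak $\psi$-sharp local nondominated point with constant $\alpha$, where $\psi'(0)$ exists and is positive. Let $t^*\in\alpha\psi'(0)D_{X^*}\cap\widehat N(W,\bar x)$.*

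*(i) For every $\varepsilon>0$, inclusion (3.5) holds for some $(x,y,u,z)\in\Omega\cap B(\bar w,\varepsilon)$ and $v^*\in D_{Y^*}$.*

*(ii) If $K$ is lower semicontinuous at $\bar x$, then some $v^*\in D_{Y^*}\cap K(\bar x)^*$ satisfies*
$$t^*\in D_N^*F(\bar x,\bar y)(v^*)+D_N^*K(\bar x,0)(v^*).$$

**Proof.** Let $\rho:=\|x-\bar x\|\in(0,1]$, and pick $x'\in W$ with $\|x-x'\|\le d(x,W)+\rho^2$. Then $d(x,W)\le\rho$ and $\|x'-\bar x\|\le3\rho$. Writing $x-\bar x=(x-x')+(x'-\bar x)$ and using the two conditions on $t^*$, we get
$$\langle t^*,x-\bar x\rangle\le\alpha\psi'(0)\,d(x,W)+o(\rho)=\alpha\psi(d(x,W))+o(\rho).\tag{4.4}$$
By (2.1), $\alpha\psi(d(x,W))\le\|y+z-\bar y\|$ for $x\in U$, $y\in F(x)$ and $z\in K(x)$. So (4.1) holds with $s=\|\cdot\|$. Proposition 4.1 and Lemma 3.4 give (i), and also (3.6) with $v^*\in D_{Y^*}$.

For (ii), let $k\in K(\bar x)$. Lower semicontinuity provides $k_n\in K(u_n)$ with $k_n\to k$. Along the subsequence of Lemma 3.4, relation (3.3) gives $\langle v^*,k\rangle=\lim\langle z_n^*,k_n\rangle\ge0$. $\square$

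Taking for $s$ the Gerstewitz functional, as Florea does, gives the normalized conditions of [10, Theorems 4.9 and 4.10].

**Corollary 4.3** *Assume (A), (2.1) and $\psi'(0)>0$. Suppose that $F=f$ is single-valued, $W=\{\bar x\}$, and $e$ is an interior point of $\overline K:=\bigcap_{x\in U}K(x)$. Put*
$$s(y):=\inf\{\lambda\in\mathbb R\mid\lambda e\in y+\overline K\},\qquad\mu:=\alpha/\|e\|,$$
*and let $t^*\in\mu\psi'(0)D_{X^*}$. Then for every $\varepsilon>0$, inclusion (3.5) holds for some $(x,y,u,z)\in\Omega\cap B(\bar w,\varepsilon)$ and $v^*\in\partial s(0)$. Moreover, (3.6) holds for some $v^*\in\overline K^*$ with $\langle v^*,e\rangle=1$.*

**Proof.** The function $s$ is finite, continuous and sublinear [11, Theorem 2.3.1 and Corollary 2.3.5]. Let $x\in U$, $z\in K(x)$ and $\lambda e\in f(x)+z-\bar y+\overline K$. Then $f(x)-\bar y\in\lambda e-K(x)$.

If $\lambda<0$, then $f(x)-\bar y\in-K(x)$, so (2.1) forces $x=\bar x$. This gives $\lambda e\in K(\bar x)$, contradicting pointedness. Hence $\lambda\ge0$, and (2.1) gives $\alpha\psi(\|x-\bar x\|)\le\lambda\|e\|$. Therefore
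$$\mu\psi(\|x-\bar x\|)\le s(f(x)+z-\bar y).$$
Since $\widehat N(W,\bar x)=X^*$, estimate (4.4) holds with $\mu$ in place of $\alpha$, and (4.1) follows.

Now apply Proposition 4.1 and Lemma 3.4. The weak\* limit $v^*$ satisfies $v^*\le s$. As $s\le0$ on $-\overline K$ and $s(\pm e)\le\pm1$, we obtain $v^*\in\overline K^*$ and $\langle v^*,e\rangle=1$. $\square$

**Remark 4.4** We do not treat the constrained variant [10, Theorem 4.11], which adds a term $N(S,\bar x)$ to (3.6). That statement needs a further hypothesis when only $K$ is assumed Lipschitz-like. Take $X=Y=\mathbb R$, $S=K(x)=[0,\infty)$, $f(x)=x^{1/3}$ and $\psi(t)=t$. The origin is $\psi$-sharp on $S$. However, $N(\operatorname{Gr}f,(0,0))=\mathbb R\times\{0\}$, so $D_N^*f(0,0)(v^*)$ is empty for every $v^*\ne0$.

## 5 Necessary conditions for robust efficient points

Here the cone to be separated from $\Omega$ is a subspace:
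$$L:=\{(x,y,u,z)\in Z\mid y+z=0\},\qquad L^*=\{(0,-v^*,0,-v^*)\mid v^*\in Y^*\}.$$
A closed convex cone $Q$ is *sequentially normally compact* at $0$ if every weak\* null sequence in $Q^*$ is norm null. The next result contains [10, Theorems 5.5 and 5.6].

**Theorem 5.1** *Let $(\bar x,\bar y)$ be a local robust efficient point, and suppose that $\overline K:=\bigcap_{x\in U}K(x)\neq\{0\}$ for some neighborhood $U$ of $\bar x$.*

*(i) For every $\varepsilon>0$, inclusion (3.5) holds with $t^*=0$ for some $(x,y,u,z)\in\Omega\cap B(\bar w,\varepsilon)$ and some $v^*$ of norm one.*

*(ii) If $\overline K$ is sequentially normally compact at $0$, then some $v^*\in\overline K^*\setminus\{0\}$ satisfies*
$$0\in D_N^*F(\bar x,\bar y)(v^*)\quad\text{and}\quad0\in D_N^*K(\bar x,0)(v^*).$$
*In particular, $0$ belongs to the sum of these two sets.*

**Proof.** For $n\ge1$ take $r\in(0,1/n)$ such that $\Omega\cap D(\bar w,r)$ is closed and $B(\bar x,r)\subset U\cap V$, with $V$ from (2.2). Choose $e\in\overline K$ with $0<\|e\|<r/n$, and set $h:=(0,-e,0,0)$.

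A point $(x,y,u,z)$ of $\Omega\cap B(\bar w,r)\cap(\bar w+h+L)$ would satisfy $y-\bar y=-(z+e)\in-K(u)$. Then (2.2) would give $-e=z\in K(u)$, contradicting pointedness. So Lemma 3.3 applies with $\varepsilon=1/n$. Doubling the functionals it provides, we obtain sequences (3.2) and unit vectors $v_n^*\in Y^*$ with
$$\|w_n^*-(0,-v_n^*,0,-v_n^*)\|<2/n.$$
Lemma 3.4 gives (i). Since $x_n^*\to0$ and $u_n^*\to0$, it also gives both inclusions in (ii).

Finally, $z_n^*\in\overline K^*$ by (3.3), $\|z_n^*\|\to1$, and $v^*$ is the weak\* limit of a subsequence of $(z_n^*)$. Hence $v^*\in\overline K^*$, and sequential normal compactness excludes $v^*=0$. $\square$

**Remark 5.2** In [10, Theorem 5.6], one of $F$ and $K$ is also assumed sequentially normally bounded, in order to bound $(x_n^*)$ and $(u_n^*)$. Here both sequences tend to zero, so that assumption is unnecessary.

The proof above did not use the openness theorem [10, Theorem 5.2]. That theorem also follows from Lemma 3.3, with rate $2c$ in place of every rate below $c$. As in [10], the values of $K$ need not be cones in this statement.

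**Theorem 5.3** *Let $F,K:X\rightrightarrows Y$ be any maps such that $\Omega$ contains $\bar w$ and is closed around it, and let $c>0$. Suppose that*
$$c\|y^*+z^*\|\le\|x^*+u^*\|$$
*whenever $w\in\Omega$ lies in a fixed neighborhood of $\bar w$, $(x^*,-y^*,u^*,-z^*)\in\widehat N(\Omega,w)$, and $y^*,z^*\in B(v^*,c)$ for some unit vector $v^*$. Then, for all sufficiently small $\rho>0$,*
$$B(\bar y,2c\rho)\subset F(B(\bar x,\rho))+K(B(\bar x,\rho)).$$

**Proof.** Put $\theta:=\min\{1/2,1/c\}$ and renorm $Z$ by $\max\{\|x\|,\theta\|y\|,\|u\|,\theta\|z\|\}$. This does not change the normal cones. Let $\rho$ be so small that $D(\bar w,\rho)$ lies in the given neighborhood and meets $\Omega$ in a closed set.

Suppose that $\|v\|<2c\rho$ and $\bar y+v$ is not in the sum above. Apply Lemma 3.3 to $\Omega$ and $L$ with $h=(0,v/2,0,v/2)$, $r=\rho$ and $\varepsilon=\theta c$. Multiplying the resulting functionals by $2/\theta$, we obtain a normal $(x^*,-y^*,u^*,-z^*)$ and a unit vector $v^*$ with
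$$\|x^*\|+\|u^*\|+\delta/\theta<2c,\qquad\text{where }\delta:=\|y^*-v^*\|+\|z^*-v^*\|.$$
Thus $\delta<c$, and the hypothesis gives the contradiction
$$c(2-\delta)\le c\|y^*+z^*\|\le\|x^*+u^*\|<2c-\delta/\theta\le c(2-\delta).\qquad\square$$

The maps $F(x)=K(x)=\{cx\}$ on $\mathbb R$ show that the rate $2c$ cannot be increased.

## 6 Concluding comments

The variational argument behind Lemma 3.3, Ekeland's principle followed by the fuzzy sum rule, also occurs inside Florea's proof of openness. The saving comes from carrying it out once, for the distance to a translated convex cone, and using it for both notions of efficiency.

For sharp points, the cone $C_n$ encodes the scalarization, the functional $t^*$ and the requirement that $F$ and $K$ have the same argument. The three substitutions leading to (4.3), together with the elementary estimate (4.4), replace the difference, chain and intersection rules. Alliedness is used once, directly from its definition. The resulting lower bound on $\lambda_n$ also bounds the normals, so the limiting condition needs no separate boundedness argument.

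For robust points, one shift along a common direction of the cones replaces the openness theorem, the incompatibility lemma and the passage to the contrapositive. It also retains the separate estimates on $x_n^*$ and $u_n^*$, which are lost when the openness criterion is negated. This is why Theorem 5.1 has one hypothesis fewer and a stronger conclusion.
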